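# Extremal deadlock thresholds in undirected cooperative hypernetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community with saturated higher-order interactions ends in deadlock from every initial condition when its social effort is below a threshold. We ask how large this threshold can be if only the overall share of each interaction order is known. For undirected cooperative hypernetworks of any fixed order with a common sigmoidal nonlinearity, the supremum over all sizes and topologies is the smaller of an equal-area (Maxwell) value and a ceiling set by the highest order. We then require the pairwise network to have spectral gap at least $\gamma$, assuming that the nonlinearity is smooth and that the Maxwell point is nondegenerate and below the ceiling. If exactly two orders are present, the supremum drops by $(\kappa+o(1))\gamma^2$ as $\gamma\to0$, with an explicit constant $\kappa>0$. If three or more orders are present, it does not drop at all for small $\gamma$.

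## I. Introduction

In the decision-making models of [2], [3], agents exchange saturated opinions over a network, and a parameter $\pi$ measures their social effort. At low effort all opinions decay to zero, a state called deadlock. Fontan and Zhang [1] extended these models to hypernetworks and showed that triadic interactions create a window of bistability. They located its lower end $\pi_1^*$ under *proportional influence*, meaning that every agent divides its interactions between pairs and triads in the same ratio. The value $\pi_1^*$ depends on this ratio and not on the topology. Without proportional influence, their sufficient condition for global deadlock covers only efforts below $1$.

This suggests a question. Suppose that the ratio is known only for the community as a whole. How much effort guarantees that a decision is possible? In particular, is proportional influence the worst case, as regular graphs are for the linear epidemic threshold at a given mean degree?

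The effect of uneven allocations of triads on bistability has been studied, mainly through mean-field approximations, for contagion [4], [5] and synchronization [6]. We know of no sharp bound valid for all hypernetworks with given shares. The closest mathematical work concerns spatially coupled codes and spin systems. There, a seeded chain of bistable systems has its saddle-node threshold moved to the Maxwell value [7]–[10], and the cost of the seed is studied in [11]. Our Lemma 4 is a version of this known *threshold saturation* theorem, proved by a mechanical analogy as in [12]. We also borrow the curve-matching idea behind irregular erasure codes [13].

We first determine the worst case for undirected cooperative hypernetworks of any order with a common nonlinearity (Theorem 1). In general it exceeds $\pi_1^*$, and the ratio of the two can be arbitrarily large when high orders are allowed. The chains used in that proof are poorly connected, so we then impose a spectral gap $\gamma$ on the pairwise network. Under a nondegeneracy assumption (Assumption 2), the answer depends on the number of interaction orders (Theorem 2):

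- With two orders, as in [1], connectivity lowers the worst case by $(\kappa+o(1))\gamma^2$, and we determine $\kappa$.
- With three or more orders, hypernetworks with a fixed positive spectral gap come arbitrarily close to the unconstrained worst case.

Section II fixes notation, and Section III states the model and the problem. Section IV contains the results and their proofs. Section V evaluates them for the parameters used in [1], and Section VI concludes.

## II. Notation and Technical Preliminaries

### A. Notation

Inequalities and scalar functions act on vectors entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_B$ for the indicator of a set $B$, and $e_k$ for the unit vectors of $\mathbb R^h$. For $z\in\mathbb R^h$, let
$$p_z(s)=\sum_{k=1}^h z_ks^k,\qquad P_z(s)=\int_0^s p_z .$$
A *profile* is a vector $\theta\in\mathbb R^h_+$ with $\sum_k\theta_k=1$. Every profile satisfies $s^h\le p_\theta(s)\le s$ on $[0,1]$.

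### B. Hypernetworks

A cooperative hypernetwork of order $h\ge2$ on $n$ agents consists of weights $a_{i_0\dots i_k}\ge0$, $1\le k\le h$, which vanish when two indices coincide. It is *undirected* if the weights are invariant under all permutations of their indices. Put
$$\delta_{i,k}=\sum_{j_1,\dots,j_k}a_{ij_1\dots j_k},\qquad \delta_i=\sum_k\delta_{i,k},\qquad V=\sum_i\delta_i .$$
We assume $\delta_i>0$, and write $\Delta=\mathrm{diag}(\delta_i)$ and $\langle s\rangle=V^{-1}\sum_i\delta_is_i$.

The *local profile* of agent $i$ is $\theta^{(i)}=(\delta_{i,k}/\delta_i)_k$. The *profile of the hypernetwork* is $\theta=V^{-1}\sum_i\delta_i\theta^{(i)}$. Proportional influence means that $\theta^{(i)}=\theta$ for all $i$. For $h=2$, the ratio $\alpha$ of [1] is $\theta_2/\theta_1$.

A hypernetwork has *connectivity at least* $\gamma$ if
$$\sum_{i<j}a_{ij}(s_i-s_j)^2\ge\gamma\sum_i\delta_i(s_i-\langle s\rangle)^2\quad\text{for all }s\in\mathbb R^n. \tag{1}$$
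The best such $\gamma$ is the spectral gap of the pairwise Laplacian, normalized by $\Delta$. Under proportional influence it equals $1/\pi_1-1/\pi_2$, with $\pi_1,\pi_2$ as in [1].

## III. Deadlock in hypernetworked nonlinear systems

The model of [1] is
$$\dot x=\Delta\big(-x+\pi F(x)\big),\qquad F_i(x)=\frac1{\delta_i}\sum_{k=1}^h\sum_{j_1,\dots,j_k}a_{ij_1\dots j_k}\prod_{l=1}^k\psi(x_{j_l}). \tag{2}$$

**Assumption 1 (Nonlinearity).** The function $\psi$ is $C^1$, odd and strictly concave on $(0,\infty)$, with $\psi'>0$, $\psi'(0)=1$ and $\psi(+\infty)=1$.

This assumption holds throughout. Let $\Psi(x)=\int_0^x\psi$ and $\Phi(s)=\int_0^s\psi^{-1}$, so that $\Psi(x)+\Phi(\psi(x))=x\psi(x)$.

We call (2) *deadlocked* if the origin is globally asymptotically stable. The *deadlock threshold* $\pi^*$ is the supremum of the efforts at which this holds. Let $\Pi(\theta)$ be the supremum of $\pi^*$ over all undirected hypernetworks with profile $\theta$. Let $\Pi(\theta,\gamma)$ be the supremum over those with connectivity at least $\gamma$. The number of agents is unrestricted in both.

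Three scalar thresholds will appear:
$$\pi_1^*=\inf_{0<s<1}\frac{\psi^{-1}(s)}{p_\theta(s)},\qquad \pi_M=\inf_{0<s<1}\frac{\Phi(s)}{P_\theta(s)},\qquad \pi_\infty=\inf_{0<s<1}\frac{\psi^{-1}(s)}{s^h}.$$
The first is the threshold of [1], the second is the Maxwell value, and the third is the value of $\pi_1^*$ for the profile $e_h$. Put $U=\Phi-\pi_MP_\theta\ge0$. The next assumption is needed only in Section IV-C.

**Assumption 2 (Nondegenerate Maxwell point).** The function $\psi$ is smooth, $\theta_1,\theta_h>0$, and $\pi_M<\pi_\infty$. The function $U$ has exactly one zero $s_M$ in $(0,1)$, and $U''(0)>0$, $U''(s_M)>0$.

Under Assumption 2, $U'<0$ somewhere in $(0,s_M)$, so $\pi_1^*<\pi_M$. Also $U(s)\ge c\,\mathrm{dist}(s,\{0,s_M\})^2$ on $[0,1)$ for some $c>0$, because $U'(s)\to+\infty$ as $s\to1$.

## IV. Extremal deadlock thresholds

### A. Comparison and energy

We begin with two standard tools.

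**Lemma 1.** System (2) has a largest nonnegative equilibrium $x^*$, and every $x\ge0$ with $x\le\pi F(x)$ lies below it. The system is deadlocked if and only if $x^*=0$. In particular, it is deadlocked for all $\pi<\pi^*$.

*Proof.* On $\mathbb R^n_+$ the map $F$ is nondecreasing with $0\le F\le\mathbf 1$. Moreover $|F(x)|\le F(|x|)$ everywhere. By the comparison principle [14], the solution $\zeta(t)$ starting at $R\mathbf 1$, $R\ge\pi$, decreases to the largest nonnegative equilibrium. It also dominates $|x(t)|$ whenever $\|x(0)\|_\infty\le R$. A point $0\le x\le\pi F(x)$ starts a nondecreasing solution, so $x\le x^*$.

If $x^*=0$, all solutions tend to zero. The boxes $\{|x|\le\zeta(t)\}$ are then forward invariant neighborhoods that shrink to the origin, which gives stability. The converse is clear. ∎

Testing constant vectors and maximal components in Lemma 1 shows that $\pi^*=\pi_1^*$ under proportional influence, as in [1].

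**Remark 1 (Rescaling).** Multiply the weights of each order $k$ by a factor $\lambda_k\in[\lambda^{-1},\lambda]$. Then $F$ grows by at most a factor $\lambda^2$ on $\mathbb R^n_+$. Hence $\pi^*$ decreases by at most a factor $\lambda^2$, and by (1) so does the connectivity. A profile within $\epsilon$ of $\theta$, with the same support, can therefore be corrected to $\theta$ at relative cost $O(\epsilon)$ in both quantities.

For an undirected hypernetwork and $s\in[0,1)^n$, define the Hopfield-type energy [15]
$$E(s)=\langle\Phi(s)\rangle-\frac\pi V\sum_{k}\frac1{k+1}\sum_{i_0,\dots,i_k}a_{i_0\dots i_k}\prod_{l=0}^k s_{i_l}.$$

**Lemma 2.** The function $E(\psi(x(t)))$ is nonincreasing along nonnegative solutions of (2). If (2) is deadlocked, then $E\ge0$ on $[0,1)^n$.

*Proof.* By symmetry of the weights, $V\,\partial E/\partial s_i=-\dot x_i$ at $s=\psi(x)$. Thus $V\dot E=-\sum_i\psi'(x_i)\dot x_i^2\le0$. In deadlock every solution tends to the origin, where $E=0$. ∎

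### B. The largest threshold

We build hypernetworks from overlapping groups. Take finite sets of *sites* $r$ and *groups* $y$, memberships $\mu(r,y)\ge0$, and a profile $\vartheta(y)$ for each group. Assume that $\sum_y\mu(r,y)=1$ and $M(y):=\sum_r\mu(r,y)>0$.

**Lemma 3.** There is an undirected hypernetwork with all degrees equal to $1$ and profile $\sum_yM(y)\vartheta(y)/\sum_yM(y)$ whose largest equilibrium is given by a solution of
$$x_r=\pi\sum_y\mu(r,y)\,p_{\vartheta(y)}(u_y),\qquad u_y=\sum_r\frac{\mu(r,y)}{M(y)}\psi(x_r). \tag{3}$$
If one group has profile $e_1$ and $\mu(r,y)=\gamma$ for all $r$, the connectivity is at least $\gamma$.

*Proof.* Place $h+1$ agents $(r,c)$ at each site, with colors $c=0,\dots,h$. Give a tuple $(r_0,c_0),\dots,(r_k,c_k)$ with distinct colors the weight
$$\frac{(h-k)!}{h!}\sum_y\frac{\vartheta_k(y)}{M(y)^k}\prod_{l=0}^k\mu(r_l,y),$$
and give all other tuples weight zero. There are $h!/(h-k)!$ choices of $c_1,\dots,c_k$ for each $c_0$. Hence $\delta_{(r,c),k}=\sum_y\mu(r,y)\vartheta_k(y)$, which gives the degrees and the profile. The largest equilibrium is invariant under permutations of the colors, so it solves (3).

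The special group contributes a balanced complete $(h+1)$-partite graph of degree $\gamma$. The nonzero Laplacian eigenvalues of this graph are at least $\gamma$. ∎

A *ring* has sites and groups indexed by $\mathbb Z_N$. For $0<T<N$ and $\eta=T/N$, its memberships are
$$\mu_0(r,y)=\eta\sum_{l\ge0:\ r+l\equiv y}(1-\eta)^l .$$
All row and column sums equal $1$. Fix $\sigma\in(0,1)$ and call an arc of $\lceil\sigma N\rceil$ groups the *seed*. Put $j(y)=0$ on the seed and $j(y)=1$ elsewhere. We write $\overline{\lim}$ for $\limsup_{T\to\infty}\limsup_{N\to\infty}$.

**Lemma 4 (Threshold saturation).** Let $0\le f_0\le f_1$ be nondecreasing Lipschitz functions on $[0,1]$, and let $Y(s)=\Phi(s)-\int_0^sf_1$. Let $s_0$ be the smallest critical point of $Y$ in $[0,1)$, and let $\hat s$ be the largest critical point with $Y(\hat s)\le Y(s_0)$. Suppose that $f_0<\psi^{-1}$ on $(s_0,1)$. If nonnegative vectors $x$, indexed by $T$ and $N$, satisfy
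$$x_r\le\sum_y\mu_0(r,y)f_{j(y)}(u_y),\qquad u_y=\sum_r\mu_0(r,y)\psi(x_r),\tag{4}$$
then $\overline{\lim}\max_r\psi(x_r)\le\hat s$.

*Proof.* Replace $f_0(s)$ by $\max\{f_0(s),f_1(\min\{s,s_0\})\}$. The hypotheses persist, and now $f_0=f_1$ on $[0,s_0]$. In particular $f_0>\psi^{-1}$ on $[0,s_0)$. Monotone iteration raises $x$ to a solution of (4) with equality. Such a solution satisfies
$$u_r-u_{r-1}=\eta\big(\psi(x_r)-u_{r-1}\big),\qquad x_{r+1}-x_r=\eta\big(x_{r+1}-f_{j(r)}(u_r)\big).$$
Let $N\to\infty$. The linear interpolants in the variable $\xi=\eta r$ are uniformly bounded and Lipschitz. Their limit points solve
$$u'=\psi(x)-u,\qquad x'=x-f_{j(\xi)}(u)$$
on a circle of length $T$, with a seed of length $\sigma T$.

The quantity $H=\Psi(x)-xu+\int_0^uf_{j(\xi)}$ is constant on each of the two arcs. Let $H_0$ be its value on the seed. Its value on the other arc is at least $H_0$, since $f_1\ge f_0$. Where $u$ attains its maximum $u^*$ we have $u=\psi(x)$, so $\Psi(x)-xu=-\Phi(u^*)$. Whichever arc contains this point,
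$$H_0\le-Y(u^*).$$
Also $u^*\le\psi(\max x)\le\psi(f_1(u^*))$, which means $Y'(u^*)\le0$.

Now let $T\to\infty$, centering at the midpoint of the seed. Every limit point is a bounded solution on $\mathbb R$ with $j\equiv0$. It therefore satisfies
$$u(\xi)=\int_0^\infty e^{-l}\psi(x(\xi-l))\,dl,\qquad x(\xi)=\int_0^\infty e^{-l}f_0(u(\xi+l))\,dl .$$
Thus $\sup u\le\psi(f_0(\sup u))$ and $\inf u\ge\psi(f_0(\inf u))$, which forces $u\equiv s_0$. Hence $H_0\to-Y(s_0)$.

Every limit point $s$ of $u^*$ consequently has $Y(s)\le Y(s_0)$ and $Y'(s)\le0$. The first critical point in $[s,1)$ has no larger value of $Y$, so $s\le\hat s$. Finally, $\psi(x)\le\psi(f_1(u^*))$ and $\psi(f_1(\hat s))=\hat s$. ∎

**Theorem 1.** Under Assumption 1, every profile with $\theta_h>0$ satisfies
$$\Pi(\theta)=\min\{\pi_M,\pi_\infty\}.$$

*Proof.* If $\pi>\pi_\infty$, some $\varepsilon>0$ satisfies $\varepsilon\le\pi\psi(\varepsilon)^h\le\pi F_i(\varepsilon\mathbf 1)$ for all $i$. Lemma 1 then excludes deadlock. If $\pi>\pi_M$, then $E(s\mathbf 1)=\Phi(s)-\pi P_\theta(s)<0$ for some $s$, and Lemma 2 excludes deadlock.

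Conversely, let $\pi<\min\{\pi_M,\pi_\infty\}$. Apply Lemma 3 to a ring with profile $e_h$ on the seed and $\theta$ elsewhere. Lemma 4 applies with $f_0=\pi s^h$, $f_1=\pi p_\theta$ and $s_0=\hat s=0$. So $\varepsilon=\max x^*$ is arbitrarily small for suitable $T$ and $N$.

By (3), $\varepsilon\le\pi p_\theta(\psi(\varepsilon))$. Letting $s\to0$ in the definition of $\pi_M$ shows that $\pi\theta_1<1$. Hence a sufficiently small $\varepsilon$ must be zero, and the hypernetwork is deadlocked. Its profile is $\theta+O(\sigma)$. Let $\sigma\to0$ and use Remark 1. ∎

These hypernetworks have a connected pairwise graph when $\theta_1>0$. Their local profiles differ from $\theta$ by only $O(\sigma)$ on average. Thus, whenever $\pi_1^*<\Pi(\theta)$, the threshold $\pi_1^*$ is not robust to violations of proportional influence that are small on average.

The assumptions of [1] also allow one-way triads, and these change the answer.

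**Proposition 1.** Let $h=2$ and $\theta_1,\theta_2>0$. Require only that $[a_{ij}]$ be symmetric and irreducible and that $a_{ijk}=a_{ikj}$. Then the supremum of $\pi^*$ at profile $\theta$ is $\min\{1+\alpha,\pi_\infty\}$, and five agents suffice to approach it.

*Proof.* The bound $\pi^*\le\pi_\infty$ did not use symmetry. The Rayleigh quotient at $\mathbf 1$ shows that $\Delta^{-1}[a_{ij}]$ has an eigenvalue at least $\theta_1$. So the origin is linearly unstable for $\pi>1/\theta_1=1+\alpha$.

For the converse, give $\{1,2,3\}$ an undirected triad of weight $\epsilon$, and put $a_{45}=1$. Join $\{1,2,3\}$ to $\{4,5\}$ by all six edges, each of weight $\epsilon^2$. For $i=4,5$, put $a_{i12}=a_{i21}=\omega/2$, where $\omega=\alpha(1+6\epsilon^2)-3\epsilon$. The profile is then $\theta$.

Let $b_1$ and $b_2$ be the maxima of $x^*$ on $\{1,2,3\}$ and $\{4,5\}$. Then
$$b_1\le\frac{\pi}{\pi_\infty}b_1+\pi\epsilon b_2,\qquad b_2\le\frac{\pi}{1+\omega}b_2+\pi b_1 .$$
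For $\pi<\min\{1+\alpha,\pi_\infty\}$ and small $\epsilon$, these inequalities force $b_1=b_2=0$. ∎

### C. The effect of connectivity

We return to undirected hypernetworks and impose Assumption 2. A subscript $M$ on a function denotes its value at $s_M$, and $P_M=P_\theta(s_M)$. We choose a direction $z\in\mathbb R^h$ with $\sum_kz_k=0$ along which local profiles will vary, and put $q=-P_z$.

*Case (i): $\theta_k=0$ for all $1<k<h$.* This always holds when $h=2$. Take $z=e_h-e_1$. Then
$$q(s)=\frac{s^2}{2}-\frac{s^{h+1}}{h+1},\qquad q_M>0,\qquad q'_M>0 .$$

*Case (ii): $\theta_k>0$ for some $1<k<h$.* Take $z\ne0$, supported on $\{1,k,h\}$, with $p_z(1)=p_z(s_M)=0$. By Descartes' rule of signs, $p_z$ has no other positive zero. After a choice of sign,
$$q_M>0,\qquad q'_M=0 .$$

In both cases, define
$$J=\frac{s_M^2}{2q_M},\qquad \kappa=\frac{(\pi_MJq'_M)^2}{6\,U''_MP_M}. \tag{5}$$
Thus $\kappa>0$ in case (i) and $\kappa=0$ in case (ii).

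**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(i) If exactly two orders are present, then $\Pi(\theta,\gamma)=\pi_M-(\kappa+o(1))\gamma^2$ as $\gamma\to0$.

(ii) If at least three orders are present, there is $\gamma_0>0$ such that $\Pi(\theta,\gamma)=\pi_M$ for all $0<\gamma\le\gamma_0$.

The upper bound in (ii) is Theorem 1. Lemma 5 gives the upper bound in (i), and Lemma 6 gives both lower bounds. From here on, the constants $c$ and $C$, and all $O$ and $o$ terms, depend only on $\psi$ and $\theta$.

**Lemma 5.** In case (i), $\Pi(\theta,\gamma)\le\pi_M-(\kappa-o(1))\gamma^2$.

*Proof.* Consider a hypernetwork with profile $\theta$ and connectivity at least $\gamma$. Suppose that it is deadlocked at $\pi=\pi_M-g$, where $0\le g\le\kappa\gamma^2$. It suffices to prove that $g\ge(\kappa-o(1))\gamma^2$.

Write $\theta^{(i)}=\theta+v_iz$, so that $|v_i|\le1$ and $\langle v\rangle=0$. Then
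$$E(s)=\langle U(s)\rangle+g\langle P_\theta(s)\rangle+\pi\langle v\,q(s)\rangle+\pi D(s), \tag{6}$$
where
$$D(s)=\frac1V\sum_k\frac1{k+1}\sum_{i_0,\dots,i_k}a_{i_0\dots i_k}\Big[\frac1{k+1}\sum_l s_{i_l}^{k+1}-\prod_ls_{i_l}\Big].$$
Each bracket is nonnegative by the arithmetic–geometric mean inequality. Keeping only $k=1$ and using (1) gives
$$D(s)\ge\tfrac\gamma2\big(\langle s^2\rangle-\langle s\rangle^2\big). \tag{7}$$
Define the convex function
$$Q(w)=\frac1V\sum_k\sum_{i_0,\dots,i_k}a_{i_0\dots i_k}\max_{l,l'}(w_{i_l}-w_{i_{l'}})^2\le C\langle w^2\rangle .$$
The brackets and their gradients vanish on the diagonal, so $D(s_M\mathbf 1+\tau w)\le C\tau^2Q(w)$. For $\|w\|_\infty\le1$ and small $\tau>0$, Lemma 2 and Taylor's formula give
$$\begin{aligned}0\le E(s_M\mathbf 1+\tau w)\le{}&g(P_M+C\tau)+\pi\tau q'_M\langle vw\rangle+\tfrac12\tau^2U''_M\langle w^2\rangle\\&+C\tau^2\big[Q(w)+\langle(|v|+\tau)w^2\rangle\big].\end{aligned}\tag{8}$$

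*Step 1: influence is nearly proportional.* Take $w=-v$ and a small fixed $\tau$ in (8). Since $q'_M>0$, this gives $\langle v^2\rangle\le Cg=O(\gamma^2)$.

*Step 2: the path to deadlock produces cuts.* Follow the solution $s(t)=\psi(x(t))$ starting at $s_M\mathbf 1$. It is nonnegative, tends to zero, and satisfies $E\le gP_M$. By (6) and Step 1,
$$\langle U(s)\rangle+\pi D(s)=O(\gamma)\tag{9}$$
at all times. For $\beta\in(0,1)$, consider the first time at which $\langle s\rangle=\beta s_M$, and let $B_\beta=\{i:s_i>s_M/2\}$ at that time. The quadratic lower bound on $U$ gives
$$\langle(s-s_M\mathbf 1_{B_\beta})^2\rangle=O(\gamma),\qquad \langle\mathbf 1_{B_\beta}\rangle=\beta+o(1),$$
uniformly in $\beta$.

Fix a small $\rho>0$, and consider a hyperedge that meets both $B_\beta$ and its complement. Either one of its agents is at distance at least $\rho$ from $\{0,s_M\}$, or its bracket in $D$ is at least $c$. By (9), hyperedges of both kinds have total weight $O(\gamma)V$. Hence $Q(\mathbf 1_{B_\beta})=O(\gamma)$.

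By Cauchy–Schwarz and Step 1, $\langle vq(s)\rangle=q_M\langle v\mathbf 1_{B_\beta}\rangle+o(\gamma)$. The variance of $s$ is $s_M^2\beta(1-\beta)+o(1)$. Substituting these estimates and (7) into $E\le gP_M$ yields
$$\langle v\mathbf 1_{B_\beta}\rangle\le-J\gamma\,\beta(1-\beta)+o(\gamma).$$

*Step 3: averaging the cuts.* Put $w=\int_0^1\mathbf 1_{B_\beta}\,d\beta-\frac12\mathbf 1$. Then $\langle vw\rangle\le-J\gamma/6+o(\gamma)$, and $Q(w)=O(\gamma)$ by convexity. Moreover,
$$\langle w^2\rangle\le\int_0^1\!\!\int_0^1\min\{\beta,\beta'\}\,d\beta\,d\beta'-\tfrac12+\tfrac14+o(1)=\tfrac1{12}+o(1).$$
Insert $w$ and $\tau=2\pi_MJq'_M\gamma/U''_M$ into (8). The result is
$$0\le gP_M-\frac{(\pi_MJq'_M)^2}{6U''_M}\gamma^2+o(\gamma^2),$$
which is the claim. ∎

For the converse, we connect many rings by a weak all-to-all layer. Their profiles are tuned so that they fall into deadlock one after another.

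**Lemma 6.** In case (i), $\Pi(\theta,\gamma)\ge\pi_M-\kappa\gamma^2-O(\gamma^3)$. In case (ii), $\Pi(\theta,\gamma)\ge\pi_M$ for all sufficiently small $\gamma$.

*Proof.* Fix a small $\gamma$, put $\pi=\pi_M-\kappa\gamma^2$, and take an integer $K\ge\gamma^{-3}$. For small $|\nu|$ and $m\in[0,1]$, define
$$W(s;\nu,m)=U(s)+\kappa\gamma^2P_\theta(s)+\pi\nu q(s)+\tfrac{\pi\gamma}2(s-m)^2 .$$
By Assumption 2, $W$ is strictly convex on fixed neighborhoods of $0$ and $s_M$. It has minimizers $s_-(\nu,m)\ge0$ and $s_+(\nu,m)$ there, and it exceeds both minimum values on the rest of $[0,1)$. The functions $s_\pm$ are smooth, with $\partial_ms_\pm=O(\gamma)$ and $s_-(\nu,0)=0$.

Let $W_\pm(\nu,m)$ be the two minimum values, and put $\Lambda=W_+-W_-$. Then
$$\partial_\nu\Lambda\ge c,\qquad \partial_m\Lambda=-\pi\gamma(s_+-s_-)<0,$$
$$\Lambda=\pi_M\big[q_M\nu+\gamma(s_M^2/2-s_Mm)\big]+O(\nu^2+\gamma^2).\tag{10}$$
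Hence the equation $\Lambda=1/K$ has a unique small solution $\nu^*(m)=O(\gamma)$, which is continuous in $m$.

*Step 1: matching.* Given small numbers $\nu_1,\dots,\nu_K$, put
$$G_k(m)=\frac1K\Big[\sum_{j\le k}s_+(\nu_j,m)+\sum_{j>k}s_-(\nu_j,m)\Big],\qquad 0\le k\le K.$$
Each $G_k$ is a contraction of $[0,1]$ with constant at most $1/2$. Its fixed point $m_k$ depends continuously on the $\nu_j$, and satisfies $m_0=0$ and $|m_k-m_{k-1}|\le2/K$. By Brouwer's theorem we can choose the $\nu_j$ so that $\nu_k=\nu^*(m_k)$ for all $k\ge1$. Then $m_k=s_Mk/K+O(\gamma)$, and (10) gives
$$\Lambda(\nu_k,m_k)=1/K,\qquad \nu_k=J\gamma(2k/K-1)+O(\gamma^2).\tag{11}$$

*Step 2: the mean $\bar\nu=K^{-1}\sum_k\nu_k$ is negligible.* Let
$$\mathcal F_k(m)=\frac1K\Big[\sum_{j\le k}W_+(\nu_j,m)+\sum_{j>k}W_-(\nu_j,m)\Big].$$
Since $\mathcal F_k'=\pi\gamma(m-G_k(m))$, the minimum of $\mathcal F_k$ is attained at $m_k$. Also $\mathcal F_k-\mathcal F_{k-1}=\Lambda(\nu_k,\cdot)/K$. Therefore
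$$\frac{\Lambda(\nu_k,m_k)}K\le\mathcal F_k(m_k)-\mathcal F_{k-1}(m_{k-1})\le\frac{\Lambda(\nu_k,m_{k-1})}K .$$
Both bounds are $O(K^{-2})$, and $\mathcal F_0(m_0)=0$. Summing over $k$ gives $\mathcal F_K(m_K)=O(1/K)$.

In case (ii), $\kappa=q'_M=0$, so $s_+(\nu,s_M)=s_M$ for every small $\nu$. Thus $m_K=s_M$ and $\mathcal F_K(m_K)=\pi q_M\bar\nu$ exactly. It follows that $\bar\nu=O(1/K)$.

In case (i), $m_K=s_M+O(\gamma)$, and minimizing the Taylor expansion of $W$ gives
$$W_+(\nu_k,m_K)=\kappa\gamma^2P_M+\pi q_M\nu_k-\frac{(\pi_Mq'_M\nu_k)^2}{2U''_M}+O(\gamma^3).$$
By (11), the mean of $\nu_k^2$ is $J^2\gamma^2/3+O(\gamma^3)$. After averaging over $k$, the first and third terms cancel to this order by (5). It follows that $\bar\nu=O(\gamma^3)$.

*Step 3: the hypernetwork.* Take $K$ disjoint rings with memberships $(1-\gamma)\mu_0$. Ring $k$ has profile $e_h$ on its seed and
$$\frac{\theta+\nu_kz-\gamma e_1}{1-\gamma}$$
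elsewhere. This vector is a profile for small $\gamma$. Add one group of profile $e_1$, in which every site has membership $\gamma$. Lemma 3 gives a hypernetwork with connectivity at least $\gamma$ and profile $\theta+\bar\nu z+O(\sigma)$, which has the same support as $\theta$.

Let $m$ be the mean of $\psi(x^*)$ over all sites. By (3), on ring $k$ the equilibrium $x^*$ solves (4) with equality, where
$$f_0(s)=\pi\gamma m+\pi(1-\gamma)s^h,\qquad f_1(s)=\pi\gamma m+\pi\big(p_{\theta+\nu_kz}(s)-\gamma s\big).$$
For fixed $m$, the corresponding function $Y$ is $W(\cdot\,;\nu_k,m)$ up to a constant, and $s_0=s_-$.

We check that $f_0<\psi^{-1}$ on $(s_-,1)$. In the neighborhood of zero where $W$ is convex, this follows from $f_0\le f_1<\psi^{-1}$. Outside that neighborhood, it follows from $\pi<\pi_\infty$ when $\gamma$ is small. So Lemma 4 applies, with $\hat s=s_-$ if $\Lambda>0$ and $\hat s=s_+$ otherwise.

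*Step 4: deadlock.* Put $\bar m=\overline{\lim}\,m$. Apply Lemma 4 with any fixed $m'>\bar m$ in place of $m$, and let $m'\downarrow\bar m$. On ring $k$ this gives
$$\overline{\lim}\max\psi(x^*)\le\begin{cases}s_-(\nu_k,\bar m)&\text{if }\Lambda(\nu_k,\bar m)>0,\\ s_+(\nu_k,\bar m)&\text{otherwise.}\end{cases}$$
Let $k$ be the largest index with $\Lambda(\nu_k,\bar m)\le0$, and let $k=0$ if there is none. Then $\bar m\le G_k(\bar m)$, so $\bar m\le m_k$. If $k\ge1$, monotonicity in $m$ gives $\Lambda(\nu_k,\bar m)\ge\Lambda(\nu_k,m_k)>0$, a contradiction. Hence $k=0$ and $\bar m=0$.

It follows that $\varepsilon=\max x^*$ is arbitrarily small for suitable $T$ and $N$. By (3), $\varepsilon\le\pi\max_kp_{\theta+\nu_kz}(\psi(\varepsilon))$. Since $U''(0)=1-\pi_M\theta_1>0$ and $\nu_k=O(\gamma)$, a sufficiently small $\varepsilon$ must be zero. The hypernetwork is therefore deadlocked at $\pi$.

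*Step 5: correcting the profile.* Use Remark 1. In case (i), take $\sigma\le\gamma^3$. The correction then has relative cost $O(\gamma^3)$, and running the construction with $\gamma+\gamma^2$ in place of $\gamma$ restores the required connectivity. In case (ii), run the construction with $2\gamma$, and let $K\to\infty$ and $\sigma\to0$. The cost of the correction then tends to zero. ∎

This completes the proof of Theorem 2.

## V. Example

Let $\psi=\tanh$, $h=2$ and $\theta_1,\theta_2>0$. Then Assumption 2 reduces to $\pi_M<\pi_\infty$. Indeed, $\Phi/P_\theta$ lies below its limit $1/\theta_1$ for small $s>0$ and is increasing near $1$. So its infimum is attained at some $s_M\in(0,1)$. The function $U'$ vanishes at $0$, at $s_M$ and, by Rolle's theorem, in between. Since $U''''>0$ on $[0,1)$, these zeros are simple and there are no others.

The example in [1] has $\alpha=1$. Numerical evaluation of the scalar formulas gives the following values.

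| Hypernetworks with $\alpha=1$ | Supremum of $\pi^*$ |
|---|---|
| Proportional influence | $\pi_1^*\approx1.44$ |
| Undirected | $\pi_M\approx1.50$ |
| Undirected, connectivity at least $\gamma$ | $\pi_M-(\kappa+o(1))\gamma^2$, with $\kappa\approx0.38$ |
| One-way triads allowed | $\pi_\infty\approx1.72$ |

By continuity, the profile $(\frac12,\frac12-\epsilon,\epsilon)$ of order three satisfies Assumption 2 for small $\epsilon>0$. Hence an arbitrarily small share of four-agent interactions removes the quadratic loss, on a range of $\gamma$ that depends on $\epsilon$.

For high orders, proportional influence can be far from the worst case. Take $\theta_k=\theta_h=\frac12$ with $k<h$. Then $\pi_1^*\le2\inf_{x>0}x/\tanh^kx=O(\log k)$. On the other hand, $\Phi(s)\ge s^2/2$ gives $\pi_M\ge(k+1)/2$, and $\pi_\infty\to\infty$ as $h\to\infty$. Thus $\Pi(\theta)/\pi_1^*$ is unbounded.

### A. An interpretation in terms of subcommunities

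In a well-connected community, subcommunities that still hold a decision support one another. For the decision to collapse completely, those that give it up first must be more fragile than average, and those that give it up last can be less so. With two interaction orders, changing the fragility of a subcommunity also changes the strength of its opinion. The community can adapt to this disagreement and lower its energy, which produces the term $\kappa\gamma^2$. A third order allows fragility to vary while the common opinion stays fixed, and the term disappears.

## VI. Conclusion

We determined the largest deadlock threshold of undirected cooperative hypernetworks with a common nonlinearity and prescribed shares of each order. At a nondegenerate Maxwell point below $\pi_\infty$, we also found the effect of a small spectral gap. The loss is quadratic, with an explicit constant, for two orders, and it is zero for three or more.

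The constructions behind Theorems 1 and 2 use compactness and give no bound on the number of agents. The value of $\Pi(\theta,\gamma)$ remains open for large $\gamma$ and for $\pi_M\ge\pi_\infty$.
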